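# Optimistic Meta-Gradients in One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Flennerhag et al. (2023) bound the error of gradient-based meta-learning on a smooth convex objective and deduce an $O(1/T^2)$ rate when the meta-learner has accurate hints. Their proof chains an online-to-batch conversion, a comparison of two regrets, and a regret bound for optimistic online learning. We replace all three by one five-line induction. The proof is self-contained. It allows constraints, arbitrary hints and arbitrary positive learning rates, and it retains both negative terms of the original bound with no loss in the constants. Read literally, the original statement needs qualifications concerning the learning rates, the first rounds and the domain of smoothness. We state these and give counterexamples to the unqualified claims.

## 1 Introduction

Meta-gradient methods tune an update rule while that rule is training a model (Xu et al., 2018; Flennerhag et al., 2022). **The learner** applies a rule $\varphi(\cdot,w)$ in order to reduce a loss $f$. **The meta-learner** adjusts $w$ by differentiating the resulting loss through $\varphi$. It is called *optimistic* if it also uses a hint, that is, a prediction of its next gradient.

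Flennerhag et al. (2023), henceforth OMG, analyse this scheme for a single convex loss. Their main result, Theorem 4, bounds the optimality gap in terms of the hint errors and gives acceleration when these are small. It belongs to a line of work that derives acceleration from online learning (Wang and Abernethy, 2018; Cutkosky, 2019; Joulani et al., 2020). The proof has three stages. The conversion of Joulani et al. bounds the gap by the learner's regret. A lemma bounds that regret by the meta-learner's. The latter is bounded by the theorem for optimistic Follow-The-Regularised-Leader (Rakhlin and Sridharan, 2013; Mohri and Yang, 2016). The first and last stages are quoted, and each needs its own argument over all rounds. We know of no other proof of the theorem. The later simplification of Yan et al. (2025) queries gradients at different points, and so concerns a different algorithm.

Our proof compares the loss directly with a weighted sum of its tangent planes. This device is Nesterov's estimate sequence (Nesterov, 2004; see also Diakonikolas and Orecchia, 2019). Our induction is modelled on the relaxed form of Nesterov and Shikhman (2015), who treat averaged iterates without hints or an update rule. The closest recent work is that of Li et al. (2026). They use such a model for unconstrained optimistic dual averaging with the previous gradient as the hint, and work with its minimum in closed form. The idea of cancelling hint errors against squared gradient differences is taken from Joulani et al. (2020).

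What we add is the observation that the tangent model, composed with $\varphi$, is the meta-learner's own objective up to the current hint error. Our contributions are:

1. A proof of the general bound by one induction, with no regret bounds, conjugate functions or auxiliary iterates (Section 5).
2. A derivation of the accelerated rate for OMG's own schedule and with its constant (Section 6). That schedule starts at zero and increases, so the regret bound quoted in OMG does not cover it.
3. Examples showing why the printed statement must be qualified (Appendix A).

## 2 Meta-learning with hints

**Problem definition.** Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for a norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. Let $x^*$ minimise $f$ over a non-empty closed convex set $\mathcal X$. OMG states convexity and smoothness on $\mathcal X$ only. However, the conversion it quotes rests on an inequality for functions on the whole space (see Drori, 2018), and Example 3 shows that the theorem fails under the weaker reading.

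**Update rule.** Let $\mathcal W\subseteq\mathbb R^m$ be non-empty, closed and convex. The rule $\varphi:\mathcal X\times\mathcal W\to\mathcal X$ is affine in $w$, with Jacobian $J(x)$. Its dependence on $x$ is arbitrary.

**Algorithm.** Let $r:\mathcal W\to[0,\infty)$ be continuous and $1$-strongly convex with respect to a norm on $\mathbb R^m$, also written $\|\cdot\|$. OMG takes $r=\frac12\|\cdot\|^2$, and its Eq. 6 presupposes modulus one. Any other positive modulus is handled by rescaling $r$.

Take weights $\alpha_t>0$, rates $\eta_t>0$, hints $\tilde g_t\in\mathbb R^m$ and a point $\bar x_0\in\mathcal X$. Write $A_t=\alpha_1+\dots+\alpha_t$, with $A_0=0$. For $t=1,\dots,T$, set

$$
\begin{aligned}
w_t&=\operatorname*{arg\,min}_{w\in\mathcal W}\ \Big\langle \alpha_t\tilde g_t+\sum_{s<t}\alpha_sg_s,\ w\Big\rangle+\frac{r(w)}{\eta_t},\\
x_t&=\varphi(\bar x_{t-1},w_t),\qquad
\bar x_t=\frac{A_{t-1}\bar x_{t-1}+\alpha_tx_t}{A_t},\qquad
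g_t=J(\bar x_{t-1})^{\mathsf T}\nabla f(\bar x_t).
\end{aligned}\tag{1}
$$

If $\tilde g_1=0$, then $w_1$ minimises $r$, as prescribed in OMG's Section 4. In the Euclidean case, any other initial point $w_1\in\mathcal W$ is obtained from $\tilde g_1=-w_1/(\alpha_1\eta_1)$.

OMG calls its rates $\beta_t$ and indexes them in two ways. Its Eq. 5, on which its proof relies, has $\eta_t=\beta_t$. Its Algorithm 4 has $\eta_t=\beta_{t-1}$. We cover both.

**Definition 1** (OMG). The rule *preserves regret* along the run if some $w^*\in\mathcal W$ satisfies

$$
\sum_{t=1}^T\alpha_t\big\langle\nabla f(\bar x_t),\ \varphi(\bar x_{t-1},w^*)-x^*\big\rangle\le0. \tag{2}
$$

Any such $w^*$ may be used below, in particular one of least norm.

## 3 The Result: An Overview

**The original statement.** Abbreviate

$$
a_t=\frac{\alpha_t}{2L}\|\nabla f(\bar x_t)-\nabla f(x^*)\|_*^2,\qquad
b_t=\frac{A_{t-1}}{2L}\|\nabla f(\bar x_t)-\nabla f(\bar x_{t-1})\|_*^2 .
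$$

Assuming (2), OMG's Theorem 4 makes two claims. The first is

$$
A_T\big(f(\bar x_T)-f(x^*)\big)\le\frac{\|w^*\|^2}{\beta_T}+\sum_{t=1}^T\Big(\frac{\alpha_t^2\beta_t}{2}\|g_t-\tilde g_t\|_*^2-a_t-b_t\Big). \tag{I}
$$

The second assumes that, for some $q>0$, the hints satisfy

$$
\|g_t-\tilde g_t\|_*^2\le q\,\|\nabla f(\bar x_t)-\nabla f(\bar x_{t-1})\|_*^2. \tag{H}
$$

It asserts that the choice $\alpha_t=t$, $\beta_t=\frac{t-1}{2tqL}$ gives

$$
f(\bar x_T)-f(x^*)\le\frac{4qLD}{T^2-1}. \tag{II}
$$

OMG writes $\operatorname{diam}(\mathcal W)$ for $D$ and uses it as a bound on squared norms in $\mathcal W$. Accordingly, we set $D=2\sup_{\mathcal W}r$, which is $\sup_{\mathcal W}\|w\|^2$ for OMG's regulariser.

**Theorem 1** (Informal). *Claim (I) holds for non-increasing rates $\eta_t=\beta_t$, with its first term halved. For arbitrary rates it holds with an explicit charge for each increase. Claim (II) holds under either indexing up to a start-up term of order $1/T^2$, which can be omitted if $q$ also controls the first two meta-gradients.*

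The formal statements are Theorems 2 and 3. Examples 1 and 2 show that neither correction can be dropped in general.

## 4 Analysis preliminaries: Two Elementary Inequalities

Both inequalities are classical, and both come from the identity

$$
\sup_z\Big\{\langle v,z\rangle-\frac{\|z\|^2}{2c}\Big\}=\sup_{s\ge0}\Big\{s\|v\|_*-\frac{s^2}{2c}\Big\}=\frac c2\|v\|_*^2\qquad(c>0). \tag{3}
$$

**Tangent planes.** Let $\ell$ be the tangent plane of $f$ at $y$. Convexity and smoothness give, for all $x$ and $z$,

$$
\ell(x)+\langle\nabla f(y),z\rangle\le f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac L2\|z\|^2 .
$$

Optimising over $z$ by (3), we obtain

$$
\ell(x)\le f(x)-\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|_*^2. \tag{4}
$$

**Perturbed minimisers.** Let $F$ be $(1/\eta)$-strongly convex on $\mathcal W$, and let $u$ minimise $P=F-\langle v,\cdot\rangle$ there. For $w\in\mathcal W$ and $0<\theta<1$,

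$$
0\le \frac{P(u+\theta(w-u))-P(u)}{\theta}\le P(w)-P(u)-\frac{1-\theta}{2\eta}\|w-u\|^2 .
$$

Letting $\theta\to0$ and using (3), we obtain

$$
F(u)-F(w)\le\langle v,u-w\rangle-\frac{\|u-w\|^2}{2\eta}\le\frac\eta2\|v\|_*^2. \tag{5}
$$

## 5 Analysis

Let $\ell_t(x)=f(\bar x_t)+\langle\nabla f(\bar x_t),x-\bar x_t\rangle$ be the tangent plane at $\bar x_t$. With $\eta_0=\eta_1$, define for $t\ge0$

$$
F_t(w)=\frac{r(w)}{\eta_t}+\sum_{s=1}^t\alpha_s\,\ell_s\big(\varphi(\bar x_{s-1},w)\big).
$$

The $s$-th summand is affine in $w$ with gradient $\alpha_sg_s$. Thus (1) says that $w_t$ minimises $F_t-\alpha_t\langle g_t-\tilde g_t,\cdot\rangle$, and (5) gives

$$
F_t(w_t)\le F_t(w)+e_t\quad\text{for all }w\in\mathcal W,\qquad\text{where } e_t=\frac{\alpha_t^2\eta_t}{2}\|g_t-\tilde g_t\|_*^2. \tag{6}
$$

**Theorem 2.** *Run (1) with any positive weights and rates and any hints. Suppose that (2) holds, and put $c_t=(1/\eta_{t-1}-1/\eta_t)\,r(w_t)$. Then*

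$$
A_T\big(f(\bar x_T)-f(x^*)\big)\le\frac{r(w^*)}{\eta_T}+\sum_{t=1}^T\big(e_t-a_t-b_t+c_t\big). \tag{7}
$$

*In particular, if $r=\frac12\|\cdot\|^2$ and $\eta_t=\beta_t$ is non-increasing, then every $c_t\le0$, and (I) holds with its first term halved.*

*Proof.* Put $E_t=\sum_{s\le t}(e_s-b_s+c_s)$. We show by induction that

$$
A_tf(\bar x_t)\le F_t(w)+E_t\qquad\text{for all }w\in\mathcal W. \tag{8}
$$

For $t=0$ this says $r\ge0$. For $t\ge1$,

$$
\begin{aligned}
A_tf(\bar x_t)
&=A_{t-1}\ell_t(\bar x_{t-1})+\alpha_t\ell_t(x_t)
&&\text{as $\ell_t$ is affine and $\ell_t(\bar x_t)=f(\bar x_t)$}\\
&\le A_{t-1}f(\bar x_{t-1})+\alpha_t\ell_t(x_t)-b_t
&&\text{by (4)}\\
&\le F_{t-1}(w_t)+\alpha_t\ell_t(x_t)+E_{t-1}-b_t
&&\text{by (8) for $t-1$, at $w_t$}\\
&=F_t(w_t)+c_t+E_{t-1}-b_t
&&\text{as $x_t=\varphi(\bar x_{t-1},w_t)$}\\
&\le F_t(w)+E_t
&&\text{by (6).}
\end{aligned}
$$

Now take $t=T$ and $w=w^*$. By (2) and then (4),

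$$
F_T(w^*)\le\frac{r(w^*)}{\eta_T}+\sum_{t=1}^T\alpha_t\ell_t(x^*)\le\frac{r(w^*)}{\eta_T}+A_Tf(x^*)-\sum_{t=1}^Ta_t .
$$

Substituting this into (8) gives (7). $\square$

Smoothness enters only through (4). If $f$ is merely convex and differentiable on $\mathcal X$, the same proof gives (7) with $a_t$ and $b_t$ replaced by the exact gaps $\alpha_t(f-\ell_t)(x^*)$ and $A_{t-1}(f-\ell_t)(\bar x_{t-1})$.

## 6 Optimism meets Acceleration

Fix $\alpha_t=t$ and $\beta_t=\frac{t-1}{2tqL}$. Whenever (H) holds and $\eta_t\le\beta_t$, we have

$$
e_t\le\frac{t(t-1)}{4L}\|\nabla f(\bar x_t)-\nabla f(\bar x_{t-1})\|_*^2=b_t. \tag{9}
$$

This cancellation produces the accelerated rate. It remains to account for $\beta_1=0$. A zero rate means infinite regularisation, so the update returns the minimiser $w^\circ$ of $r$, which is also OMG's first prediction. Hence $w_1=\dots=w_k=w^\circ$, where $k=1$ under the indexing $\eta_t=\beta_t$ and $k=2$ under $\eta_t=\beta_{t-1}$.

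**Theorem 3.** *Use this schedule under either indexing. Let $T\ge2$, and assume (2), and (H) for $k<t\le T$. Then*

$$
f(\bar x_T)-f(x^*)\le\frac{4qLD+2S}{T(T+1)},\qquad
S=\sum_{t=1}^k\Big(\frac1{8qL}\Big\|\sum_{s\le t}s\,g_s\Big\|_*^2-a_t\Big),
$$

*where $S$ does not depend on $T$. Moreover, $S\le0$, and therefore (II) holds, if*

$$
\|g_t\|_*^2\le q\,\|\nabla f(\bar x_t)-\nabla f(x^*)\|_*^2\qquad\text{for }t\le k. \tag{10}
$$

*Proof.* For $t\le k$, regard $w^\circ$ as the output of (1) with $\eta_t=1/(4qL)$ and $\alpha_t\tilde g_t=-\sum_{s<t}\alpha_sg_s$. This changes no iterate and gives $\sum_{t\le k}(e_t-a_t)=S$. For $t>k$, (9) applies.

Since $\beta_2=1/(4qL)$, the rates are now positive and non-decreasing. As $r\le D/2$,

$$
\frac{r(w^*)}{\eta_T}+\sum_{t=1}^Tc_t\le\frac D2\Big(\frac1{\eta_T}+\frac1{\eta_1}-\frac1{\eta_T}\Big)=2qLD .
$$

So the right side of (7) is at most $2qLD+S$. Dividing by $A_T=T(T+1)/2$ proves the first claim.

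Under (10) we have $8qL\,a_t\ge4t\|g_t\|_*^2$ for $t\le k$. If $k=1$, this gives $8qLS\le-3\|g_1\|_*^2$. If $k=2$, we also use $\|g_1+2g_2\|_*^2\le2\|g_1\|_*^2+8\|g_2\|_*^2$ and get $8qLS\le-\|g_1\|_*^2$. $\square$

Condition (10) is automatic in OMG's headline application (its Theorem 2 and Corollary 1) when the minimiser is unconstrained.

**Corollary 1.** *Let $\tilde g_{t+1}=g_t$ and $\nabla f(x^*)=0$, and assume (2). Suppose that for all $x,x',x''\in\mathcal X$,*

$$
\|J(x')^{\mathsf T}\nabla f(x)-J(x'')^{\mathsf T}\nabla f(x')\|_*^2\le\tilde\lambda\,\|\nabla f(x)-\nabla f(x')\|_*^2 .
$$

*Then the schedule with $q=\tilde\lambda$ satisfies (II).*

*Proof.* Taking $(x,x',x'')=(\bar x_t,\bar x_{t-1},\bar x_{t-2})$ gives (H) for $t\ge2$. Taking $(x,x',x'')=(x^*,\bar x_t,\bar x_{t-1})$ gives (10). $\square$

### 6.1 Further special cases

**A constant rate.** Keep $\alpha_t=t$, but take $\eta_t=1/(4qL)$ throughout and $\tilde g_1=0$. Assume (2), (H) for $t\ge2$, and (10) for $t=1$. Then $c_t=0$ and $e_1\le a_1$, and (9) holds for $t\ge2$. With $r=\frac12\|\cdot\|^2$, Theorem 2 gives

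$$
f(\bar x_T)-f(x^*)\le\frac{4qL\|w^*\|^2}{T(T+1)},
$$

even if $\mathcal W$ is unbounded.

**No hints.** Take $\tilde g_t=0$, $\alpha_t=1$ and $\eta_t=1/(\lambda L)$. Assume (2), $\nabla f(x^*)=0$ and $\|g_t\|_*^2\le\lambda\|\nabla f(\bar x_t)\|_*^2$, as in the proof of OMG's Theorem 3. Then $e_t\le a_t$, and for the same $r$ the gap is at most $\lambda L\|w^*\|^2/(2T)$.

**Bootstrapped hints.** OMG's Corollary 2 concerns hints derived from bootstrapped targets. Its hypothesis, once squared, is (H) with $q=\tilde\lambda^2$. Theorem 3 therefore gives an $O(1/T^2)$ rate for these hints as well.

## 7 Conclusion

An optimistic meta-learner minimises a regularised sum of tangent planes, up to an error quadratic in the error of its hint. Averaging keeps the weighted loss below this sum, up to the accumulated errors, and the comparator condition bounds the sum in terms of $f(x^*)$. These facts give the convergence theorem of Flennerhag et al. in a single induction. Because the induction allows any positive rates, it also accounts for the increasing schedule and the initial rounds, which the original argument leaves untreated.

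## Appendix A: Counterexamples to the Literal Statement

The proofs above do not depend on these examples. All norms are Euclidean, and $r(w)=w^2/2$.

**Example 1 (increasing rates and the index shift).** Let $\mathcal X=\mathcal W=\mathbb R$, $f(x)=x^2/2$, $\varphi(x,w)=w$ and $\alpha_t=1$. Then $L=1$ and $x^*=w^*=0$. Take the rates $\eta=\beta=(2,2,12)$ and the hints $(0,-1,-\frac23)$. The iterates are $w=(0,2,-4)$ and $\bar x=g=(0,1,-\frac23)$, so

$$
\sum_t e_t=4,\qquad\sum_t a_t=\tfrac{13}{18},\qquad\sum_t b_t=\tfrac{59}{18}.
$$

At $T=3$ the right side of (I) is $0$ and the left side is $\frac23$. The terms $c_t$ therefore cannot be omitted.

The first two rounds are also a run of OMG's Algorithm 4 with $\beta_1=2$ and $\beta_2=\frac12$. At $T=2$ the right side of (I) is then $1-\frac12-\frac12=0$, and the left side is $1$. So under that indexing, the rates in (I) must be shifted as they are in (7).

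**Example 2 (the first rounds).** Let $\mathcal X=\mathbb R$, $\mathcal W=[-1,1]$, $f(x)=(x-1)^2/2$ and $\varphi(x,w)=w$. Then $L=D=1$, and (2) holds with $w^*=1$. Use the schedule of Section 6 with $q\le\frac14$ and the hints $\tilde g_t=-\min\{1,A_k/A_t\}$.

We have $w_t=0$ for $t\le k$. For $t>k$, the linear coefficient in (1) is at most $-1$ and $\eta_t\ge1$, so $w_t=1$. Hence $\bar x_t=1-A_k/A_t$ for $t\ge k$. Every hint is exact, so (H) holds. The gap at time $T$ is $\frac12(A_k/A_T)^2$, whatever the value of $q$. For each $T\ge2$, (II) thus fails once $q$ is small enough.

The same iterates arise for $f(x)=-x$ on $\mathcal X=[-1,1]$, with $\tilde g_{t+1}=g_t$, $q=\tilde\lambda=1$ and any $L\le\frac14$. The gap is now $A_k/A_T$. Letting $L\to0$ shows that the hypothesis $\nabla f(x^*)=0$ cannot be dropped from Corollary 1.

**Example 3 (smoothness on $\mathcal X$ only).** We adapt the function $uv$ on a line, noted by Drori (2018). Let $\mathcal X=\mathbb R\times\{0\}$ and $f(u,v)=\frac12(u-1)^2+2(u-1)v$. On $\mathcal X$, this function is convex and its gradient $(u-1)(1,2)$ is $\sqrt5$-Lipschitz.

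Take $\mathcal W=\mathbb R$, $\varphi(x,w)=(w,0)$, $T=\alpha_1=\beta_1=1$ and $\tilde g_1=0$. Then $w_1=0$, $g_1=-1$ and $w^*=1$. The left side of (I) is $\frac12$, which exceeds the right side, $\frac12(3-\sqrt5)$.
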